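# Sharp limits for double machine learning of impulse responses under persistence: exogeneity, learner accuracy and the bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ballinari and Wehrli justify double machine learning for impulse responses with a sequential exogeneity condition and a restriction tying the Newey–West bandwidth to the accuracy of the learners. We determine how far each can be relaxed for strictly stationary series with bounded outcomes, overlap, a weakly dependent oracle score and $\beta$-mixing coefficients $O(k^{-\phi})$, $0<\phi<1$. Suppose the fitted outcome regression and propensity score are known only to have $L_2$ errors at most $r_\mu$ and $r_e$. Without sequential exogeneity, the minimax error is of order

$$T^{-1/2}+r_\mu r_e+\min\{(r_\mu+r_e)T^{-\phi/(2+2\phi)},\;T^{-\phi/(1+\phi)}\},$$

and double machine learning attains it. Thus the usual product-rate condition does not suffice for any estimator, even if one nuisance function is known. Each half of the exogeneity condition removes exactly one rate from the last term. Let $r$ be the sum of the rates that remain. Under the usual rate conditions, and for deterministic bandwidths $m\to\infty$ with $m=o(T)$, the variance estimator is consistent for all such processes and learners if and only if $r^2\min\{m,T^{1/(1+\phi)}\}\to0$. Under full exogeneity, the accuracy of the learners therefore places no restriction on the bandwidth.

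**JEL classification:** C14, C22, C55

## 1 Introduction

Impulse response functions (IRFs) are often estimated from series with long-lived regimes. A policy stance or a period of financial stress can last for a sizeable part of the sample, and some regimes may not appear at all. This matters for methods that adjust for confounders by machine learning, because their guarantees refer to the stationary distribution of the data.

Ballinari and Wehrli (2024), henceforth BW, extend double/debiased machine learning (DML; Chernozhukov et al., 2018) to IRFs with discrete treatments. As with independent data, their limit theory asks for consistent nuisance estimates whose errors have product $o(T^{-1/2})$. They add two conditions specific to time series. Their Assumption 5, *sequential exogeneity*, makes the treatment and outcome residuals unpredictable from the past. Their Assumption 7 requires the bandwidth of the variance estimator to grow more slowly than the reciprocal of the nuisance error, which they describe as an inherent trade-off. An earlier version of BW excluded mixing rates $k^{-\phi}$ with $\phi<1$ when one path is observed. The revision of December 2026 allows any $\beta$-mixing rate and retains both conditions.

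We show, for bounded stationary outcomes, that the first condition is needed under such persistence and that it makes the second unnecessary. The reason for the lower bound is that a path of length $T$ can miss regimes of total probability $T^{-\phi/(1+\phi)}$. A nuisance function that is correct for the stationary distribution can then be wrong for the observed regime, so it no longer protects against errors in the other function. No estimator avoids this loss, although the oracle scores in our examples are exactly i.i.d. For the variance estimator we find the exact trade-off. It restricts the bandwidth only where the worst-case equivalence between DML and the oracle estimator has already failed.

Our lower bound uses the structure-agnostic formulation of Balakrishnan et al. (2023). In that formulation, Jin and Syrgkanis (2024) show that $T^{-1/2}+r_\mu r_e$ is optimal for treatment effects with independent data. For time series, Semenova et al. (2023) introduce cross-fitting with omitted neighbours, and Ciganovic et al. (2026) give a variant without buffers. Gonçalves et al. (2026) avoid martingale conditions by assuming geometric mixing and $L_q$ consistency with $q>2$. Yu et al. (2026) treat instrumented local projections under tail conditions on the fitted errors. These papers give sufficient conditions for inference. Deb and Mukherjee (2024) study learning rates under slow mixing. To our knowledge, the additional minimax term, its allocation to the two halves of exogeneity, and the exact bandwidth condition are new.

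The constructions combine two established devices. Mixtures of random signs follow Robins et al. (2009). Long, rare spells underlie the counterexamples to central limit theorems of Davydov (1973) and Bradley (1985). We add a step that gives the oracle score the same distribution in every regime, so that the difficulty comes entirely from the nuisance functions.

Section 2 describes the setting. Section 3 states the results, Section 4 discusses their practical meaning, and Section 5 concludes. All proofs are in the Appendix.

## 2 Notation and assumptions

### 2.1 Notation

Fix a horizon $h\ge0$. We observe $Z_t=(Y_{t+h},X_t,D_t)$ for $t=1,\dots,T$, with covariate vector $X_t$ and binary treatment $D_t$. The nuisance functions $\Gamma_0=(\mu_0,e_0)$ and the IRF are

$$\mu_0(d,x)=\mathbb E[Y_{t+h}\mid D_t=d,X_t=x],\qquad e_0(x)=\Pr(D_t=1\mid X_t=x),$$

$$\theta_0=\mathbb E[\mu_0(1,X_t)-\mu_0(0,X_t)].$$

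Write $s_d=2d-1$, $\pi(1,x)=e(x)$ and $\pi(0,x)=1-e(x)$. The doubly robust score at $\Gamma=(\mu,e)$ is

$$g(y,x,d;\Gamma)=\mu(1,x)-\mu(0,x)+\frac{s_d\,(y-\mu(d,x))}{\pi(d,x)}.$$

The oracle score is $G_t=g(Z_t;\Gamma_0)$, and the oracle estimator is $\tilde\theta=T^{-1}\sum_tG_t$.

Let $\beta(k)$ be the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$ and the product of their laws. Let $\alpha_G(k)$ be the strong mixing coefficients of $(G_t)$. Fix $C_0\ge2$, $0<\eta\le1/4$, $\phi>0$ and $q\in[2,\infty]$.

**Assumption 1.** The following conditions hold.

1. $(Z_t)$ is strictly stationary, $|Y_t|\le C_0$ and $\eta\le e_0\le1-\eta$.
2. $\sum_{k\ge1}\alpha_G(k)\le C_0$ and $V_0=\sum_{k\in\mathbb Z}\operatorname{Cov}(G_0,G_k)>0$.
3. $\beta(k)\le C_0k^{-\phi}$ for all $k\ge1$.

As in BW, the dependence of the score is restricted separately from that of the data. The oracle estimator is asymptotically normal for every $\phi$.

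### 2.2 Sequential exogeneity

Let $\mathcal F_{t-1}=\sigma(Y_u,X_u,D_u:u<t)$. At horizon $h$, Assumption 5 of BW has two halves:

$$\mathbb E[D_t\mid X_t,\mathcal F_{t-1}]=e_0(X_t),\tag{D}$$

$$\mathbb E[Y_{t+h}\mid X_t,D_t,\mathcal F_{t-1}]=\mu_0(D_t,X_t).\tag{Y}$$

We consider the four models obtained by imposing both, either or neither. Policy inertia that the covariates do not capture violates (D). A persistent omitted determinant of the outcome violates (Y), even if the treatment is randomized.

## 3 Estimation

### 3.1 The double machine learning estimator

Fix $K\ge2$ and let $T$ be a multiple of $K$.

> **Procedure 1 (the estimator of BW).**
> 1. Divide $\{1,\dots,T\}$ into consecutive folds $\mathcal T_1,\dots,\mathcal T_K$ of equal length.
> 2. Fit $\hat\Gamma_i$ on the observations at distance more than $k_T$ from $\mathcal T_i$.
> 3. Set $\hat G_t=g(Z_t;\hat\Gamma_i)$ for $t\in\mathcal T_i$, and $\hat\theta=T^{-1}\sum_t\hat G_t$.

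Let $r_\mu,r_e\in[0,1]$ be deterministic rates, whose dependence on $T$ we suppress. Let $\Xi_T$ contain the measurable pairs $(\mu,e)$ with $|\mu|\le C_0$, $\eta\le e\le1-\eta$ and

$$\max_d\|\mu(d,X_t)-\mu_0(d,X_t)\|_q\le r_\mu,\qquad\|e(X_t)-e_0(X_t)\|_q\le r_e.$$

**Assumption 2.** The buffer satisfies $k_T\to\infty$, and $\max_i\Pr(\hat\Gamma_i\notin\Xi_T)\le\Delta_T\to0$.

**Assumption 3.** $r_\mu\to0$, $r_e\to0$ and $\sqrt T\,r_\mu r_e\to0$.

The case $q=2$ is the usual one. Condition (D) will protect against errors in $\mu$, and (Y) against errors in $e$. We therefore define the *unprotected rate*

$$r_T=r_\mu\,\mathbb 1\{\text{(D) is not imposed}\}+r_e\,\mathbb 1\{\text{(Y) is not imposed}\}.$$

We also set

$$\ell_T=T^{1/(1+\phi)},\qquad p_T=\ell_T/T=\ell_T^{-\phi},\qquad\gamma=1-\phi(1-2/q),$$

$$R_T=r_\mu r_e+\min\{r_T\,p_T^{1-1/q},\;p_T\}.$$

Note that $T(r_Tp_T^{1-1/q})^2=r_T^2\ell_T^\gamma$, and that $\gamma=1$ when $q=2$.

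**Theorem 1.** *Let Assumptions 1 and 2 hold, in any of the four models.*

1. *If $\phi<1$, then, uniformly over these processes and learners,*

$$\hat\theta-\tilde\theta=O_p\big(R_T+(r_\mu+r_e)T^{-1/2}\big),\qquad\hat\theta-\theta_0=O_p(T^{-1/2}+R_T).$$

2. *Let Assumption 3 also hold. Suppose that $\phi>1$, or that $\phi<1$ and $r_T^2\ell_T^\gamma\to0$. Then $\sqrt T(\hat\theta-\tilde\theta)\overset p\to0$ and $\sqrt T(\hat\theta-\theta_0)\overset d\to\mathcal N(0,V_0)$.*

### 3.2 A lower bound for all estimators

Assumption 2 allows a learner that always returns the same pair $\Gamma^*$. Any method built on that learner is a function of the data alone. It therefore suffices to bound the error of all such functions over the processes for which $\Gamma^*$ is accurate.

Let $\mathcal P_T$ be the set of processes that satisfy Assumption 1 and the imposed exogeneity conditions, and for which $\Gamma^*\in\Xi_T$.

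**Theorem 2.** *Let $0<\phi<1$. There is a fixed pair $\Gamma^*$, defined for a scalar covariate, with the following property. For each $\varepsilon\in(0,1/4)$ there is $c>0$ such that, for all $T$, all $r_\mu,r_e\in[0,1]$ and each of the four models:*

1. *Every estimator $\check\theta$ satisfies*

$$\sup_{\mathcal P_T}\Pr\big(|\check\theta-\theta_0|\ge c\,(T^{-1/2}+R_T)\big)\ge\tfrac12-\varepsilon.$$

2. *There is an i.i.d. process with $\Gamma_0=\Gamma^*$ under which every interval with coverage at least $1-a$ on $\mathcal P_T$ has length at least $cR_T$ with probability at least $1-2a-2\varepsilon$.*

3. *If $\mathcal P_T$ is restricted to processes with a constant effect $\mu_0(1,X_t)-\mu_0(0,X_t)$, both statements hold with the lower bound $c\min\{r_\mu,R_T\}$.*

*All three statements remain true when $(G_t)$ is required to be i.i.d.*

Theorems 1 and 2 determine the minimax rate. For $q=2$ it is as follows.

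| Conditions imposed | Minimax rate |
|---|---|
| (D) and (Y) | $T^{-1/2}+r_\mu r_e$ |
| (Y) only | $T^{-1/2}+r_\mu r_e+\min\{r_\mu\sqrt{p_T},\,p_T\}$ |
| (D) only | $T^{-1/2}+r_\mu r_e+\min\{r_e\sqrt{p_T},\,p_T\}$ |
| Neither | $T^{-1/2}+r_\mu r_e+\min\{(r_\mu+r_e)\sqrt{p_T},\,p_T\}$ |

Since $\sqrt T\,p_T\to\infty$, uniform $\sqrt T$-consistency is possible if and only if $\sqrt T\,r_\mu r_e$ and $r_T^2\ell_T^\gamma$ are both bounded. The second requirement concerns each unprotected learner separately. It remains when the other nuisance function is known exactly.

### 3.3 Variance estimation and inference

For a deterministic integer bandwidth $1\le m_T\le T$, BW average Newey and West (1987) estimators over folds:

$$\hat V=\frac1T\sum_{i=1}^K\sum_{t,u\in\mathcal T_i}\Big(1-\frac{|t-u|}{m_T}\Big)_+(\hat G_t-\hat\theta)(\hat G_u-\hat\theta).$$

Our $m_T$ exceeds theirs by one. Let $W$ be standard Brownian motion, and let $B(I)$ be the increment of the bridge $W(u)-uW(1)$ over an interval $I$. With $I_i=((i-1)/K,i/K]$, define

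$$\Lambda_{b,K}=\frac1b\sum_{i=1}^K\int_{\mathbb R}B\big(I_i\cap(u,u+b]\big)^2\,du.$$

**Theorem 3.** *Let Assumptions 1–3 hold, in any of the four models. Suppose that $\phi>1$, or that $\phi<1$ and*

$$r_T^2\min\{m_T,\ell_T\}^\gamma\to0.\tag{1}$$

1. *If $m_T\to\infty$ and $m_T/T\to0$, then $\hat V\overset p\to V_0$.*
2. *If $m_T/T\to b\in(0,1]$, then $\big(\sqrt T(\hat\theta-\theta_0),\hat V\big)\overset d\to\big(\sqrt{V_0}\,W(1),\,V_0\Lambda_{b,K}\big)$.*

*If (D) and (Y) both hold, Assumption 1.3 can be weakened to $\beta(k)\to0$. The bounds on $Y$ and $\mu$ can then also be dropped, provided that $\mathbb E|G_t|^\nu<\infty$ and $\sum_k\alpha_G(k)^{1-2/\nu}<\infty$ for some $\nu>2$, and that $Y_{t+h}-\mu_0(D_t,X_t)$ has bounded variance given $(D_t,X_t)$ or a finite fourth moment.*

The last moment conditions are those BW use for asymptotic normality. Hence, for strictly stationary $\beta$-mixing data, their Assumption 7 can be replaced by $m_T\to\infty$ and $m_T=o(T)$. The next theorem shows that the rate conditions in Theorems 1.2 and 3 cannot be weakened, even for a fixed process.

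**Theorem 4.** *Let $0<\phi<1$. There are two processes, not depending on $T$, that satisfy Assumption 1 and have i.i.d. oracle scores. The first satisfies (Y), and we take $(r_\mu,r_e)=(r_T,0)$. The second satisfies (D), and we take $(r_\mu,r_e)=(0,r_T)$. For either process and any $r_T\to0$:*

1. *If $\limsup r_T^2\ell_T^\gamma>0$, there are nonrandom fits in $\Xi_T$ for which $\sqrt T(\hat\theta-\tilde\theta)$ does not tend to zero in probability.*
2. *If $m_T\to\infty$, $m_T/T\to0$ and (1) fails, there are nonrandom fits in $\Xi_T$ for which $\hat V$ is inconsistent.*

## 4 Considerations for practical implementation

### 4.1 Accuracy of the learners

Suppose both learners converge at rate $T^{-1/3}$, which satisfies the product-rate condition. Without exogeneity and with $L_2$ guarantees, uniform $\sqrt T$-consistency is impossible for $\phi<1/2$. With guarantees in the supremum norm, it is impossible for $\phi<1/5$. Between these thresholds and $\phi=1$, DML has the oracle limit. The norm in which accuracy is measured thus affects the minimax rate, whereas under full exogeneity it does not.

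A preliminary test of exogeneity cannot remove the difficulty. By Theorem 2.2, an interval that retains coverage in the larger model must be long even at an i.i.d. process with exact nuisance functions.

### 4.2 Choice of the bandwidth

Whenever Theorem 1.2 guarantees normality, Theorem 3 applies to every bandwidth. Outside that range, a small bandwidth can keep $\hat V$ consistent, but it does not correct $\hat\theta$. Slow learners are therefore no reason to shorten the bandwidth.

BW recommend the fixed-bandwidth critical values of Kiefer and Vogelsang (2005). Theorem 3.2 supplies a pivotal limit for this approach, but the limit involves the number of folds. For $b\le1/K$,

$$\mathbb E\Lambda_{b,K}=1-K\iint_{I_1^2}(1-|u-v|/b)_+\,du\,dv=1-b+Kb^2/3.$$

The usual tables correspond to $K=1$. For the fold-averaged estimator, asymptotically exact critical values are the quantiles of $W(1)/\sqrt{\Lambda_{b,K}}$.

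## 5 Conclusion

For bounded outcomes and $\beta$-mixing of order $k^{-\phi}$ with $\phi<1$, the estimator of BW is minimax optimal in all four exogeneity models. Dropping either half of exogeneity adds an error that no estimator can avoid. Keeping both removes the bandwidth restriction.

The lower bounds concern methods that know only the accuracy of the nuisance fits, and further structure may permit faster rates. We have not treated the boundary $\phi=1$ without exogeneity, or bandwidths selected from the data.

## Appendix: Proofs

Constants $C$ and $c$ may change between lines. We use the following standard facts.

**(F1)** For $q\in[2,\infty]$, variables measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$ satisfy $|\operatorname{Cov}(U,U')|\le C\alpha^{1-2/q}\|U\|_q\|U'\|_q$ (Davydov, 1968). Also $\alpha\le\beta$.

**(F2)** The joint law of $n$ successive blocks at distances at least $L$ is within $(n-1)\beta(L)$ of the product of their laws in total variation (Yu, 1994).

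**(F3)** The coefficient $\beta(k)$ is subadditive over independent component processes. For a stationary Markov chain, it equals the coefficient between the states at times $0$ and $k$ (Bradley, 2005).

**(F4)** Let a centered, strictly stationary sequence be bounded with $\sum\alpha(k)<\infty$, or have a finite moment of order $\nu>2$ with $\sum\alpha(k)^{1-2/\nu}<\infty$. Then its covariances are absolutely summable, and the functional central limit theorem holds with variance equal to their sum (Doukhan et al., 1994).

A *redraw chain* with parameters $(L,a)$ is a stationary chain that, at each date and with probability $1/L$, redraws its state from a fixed law on $\{-1,0,1\}$ with mass $1-a$ at zero. Otherwise it keeps its state. The law of two states $k$ periods apart is a mixture of the diagonal law, with weight $(1-1/L)^k$, and the product law. By (F3),

$$\beta(k)\le2a\,e^{-k/L}.\tag{A1}$$

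For an interval $I\subseteq\{1,\dots,T\}$ and $m\in\mathbb N\cup\{\infty\}$, define

$$Q_{m,I}(x)=\frac1T\sum_{t,u\in I}\Big(1-\frac{|t-u|}m\Big)_+x_tx_u,\qquad Q_m=\sum_{i=1}^KQ_{m,\mathcal T_i}.$$

Then $Q_{\infty,I}(x)=T^{-1}(\sum_Ix_t)^2$. For finite $m$, counting the windows that contain both $t$ and $u$ gives

$$Q_{m,I}(x)=\frac1{Tm}\sum_{j\in\mathbb Z}\Big(\sum_{t\in I\cap(j,j+m]}x_t\Big)^2.\tag{A2}$$

Thus $Q_{m,I}^{1/2}$ and $Q_m^{1/2}$ are seminorms. Moreover, $Q_{m,I}(x)\le T^{-1}(\sum_I|x_t|)^2$ and $Q_m(\mathbf 1)\le m$.

Set

$$z(m,r)^2=\sum_{1\le k\le m}\min\{r^2k^{-\phi(1-2/q)},\,k^{-\phi}\}.$$

If $\phi>1$, dominated convergence gives $z(\infty,r)\to0$ as $r\to0$. If $\phi<1$, then

$$z(m,r)^2\le C\min\{r^2m^\gamma,\,m^{1-\phi}\}.\tag{A3}$$

**Lemma 1.** *Under Assumption 1, let $x_t=f(Z_t)$ have mean zero, with $|x_t|\le C$ and $\|x_t\|_q\le Cr$. Then, uniformly in $f$, $m$ and $I$,*

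$$Q_{m,I}(x)=O_p\big(z(\min\{m,\ell_T\},r)^2\big).$$

*Proof.* Apply (F1) with exponents $q$ and $\infty$. The covariance at lag $k\ge1$ is at most $C$ times the $k$th summand of $z^2$ in absolute value. The variance is at most $C$ times the first summand.

Fix $A\ge1$ and cut $I$ into blocks of length $L=\lceil A\ell_T\rceil$, the last possibly shorter. Write $x=x'+x''$, where $x'$ vanishes on even blocks and $x''$ on odd blocks. By (F2), the law of $x'$ is within

$$(T/L)\,\beta(L)\le C_0A^{-1-\phi}$$

of a law with independent blocks. Under that law, terms from different blocks have mean zero. Therefore

$$\mathbb EQ_{m,I}(x')\le Cz(\min\{m,L\},r)^2\le CA\,z(\min\{m,\ell_T\},r)^2,$$

where the last step uses that the summands of $z^2$ are nonincreasing. The same holds for $x''$. Choose $A$ large, and apply Markov's inequality and the triangle inequality. ∎

### Proof of Theorem 1

Fix $\Gamma\in\Xi_T$, and put $\delta=\mu-\mu_0$ and $\omega=1/\pi-1/\pi_0$. Direct expansion gives $g(Z_t;\Gamma)-G_t=P_{1t}+P_{2t}+P_{3t}$, where

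$$\begin{aligned}
P_{1t}&=-(D_t-e_0(X_t))\Big(\frac{\delta(1,X_t)}{e_0(X_t)}+\frac{\delta(0,X_t)}{1-e_0(X_t)}\Big),\\
P_{2t}&=s_{D_t}\,\omega(D_t,X_t)\,(Y_{t+h}-\mu_0(D_t,X_t)),\\
P_{3t}&=-s_{D_t}\,\omega(D_t,X_t)\,\delta(D_t,X_t).
\end{aligned}$$

*Term $P_1$.* It is bounded and centered, with $\|P_{1t}\|_q\le Cr_\mu$. Under (D) it is serially uncorrelated, so $\mathbb EQ_{m,I}(P_1)\le\|P_{1t}\|_2^2$. If (D) is not imposed, apply Lemma 1.

*Term $P_2$.* It is bounded and centered, with $\|P_{2t}\|_q\le Cr_e$. Under (Y), $\mathbb E[P_{2t}\mid\mathcal F_{t-1}]=0$. Since $P_{2u}$ is $\mathcal F_{u+h}$-measurable, covariances beyond lag $h$ vanish, and $\mathbb EQ_{m,I}(P_2)\le(2h+1)\|P_{2t}\|_2^2$. If (Y) is not imposed, apply Lemma 1.

*Term $P_3$.* By Cauchy–Schwarz, $\mathbb E|P_{3t}|\le Cr_\mu r_e$. Hence $\mathbb E[Q_{m,I}(P_3)^{1/2}]\le C\sqrt T\,r_\mu r_e$.

We now pass to fitted functions. By (F2), the joint law of a fold and its left and right training samples is within $2\beta(k_T)$ of the product of the three laws. The joint law of the two training samples is within $\beta(k_T)$ of their product. Treating $\hat\Gamma_i$ as independent of its fold thus changes probabilities by at most $3\beta(k_T)$, as in the revision of BW. Under independence we can condition on $\hat\Gamma_i$, which lies in $\Xi_T$ with probability at least $1-\Delta_T$.

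With $\xi_t=\hat G_t-G_t$, we obtain for every deterministic $m=m(T)$

$$Q_m(\xi)^{1/2}=O_p\Big(r_\mu+r_e+\sqrt T\,r_\mu r_e+z(\min\{m,\ell_T\},r_T)\Big).\tag{A4}$$

This bound is uniform over processes and learners with the given constants and sequences $k_T,\Delta_T$.

Take $m=\infty$ and use $\sqrt T|\hat\theta-\tilde\theta|\le\sqrt K\,Q_\infty(\xi)^{1/2}$. For $\phi<1$, (A3) gives

$$z(\ell_T,r_T)\le C\sqrt T\min\{r_Tp_T^{1-1/q},p_T\}.$$

Also $\operatorname{Var}(\tilde\theta)\le C/T$ by (F1). This proves part 1. Under the conditions of part 2, the right side of (A4) is $o_p(1)$, and (F4) gives the limit of $\tilde\theta$. ∎

### Proof of Theorem 2

Let $\kappa=1/100$, and let the covariate space be $[0,1)$ together with two further points $x_+,x_-$. Define

$$e^*=\tfrac12,\qquad\mu^*(d,x)=0\ \text{ on }[0,1),\qquad\mu^*(d,x_\pm)=\pm\kappa s_d.$$

We construct $(Z_t)$ directly and define $Y_{t+h}$ as its first coordinate. Then $\mathcal F_{t-1}\subseteq\sigma(Z_u:u<t)$, so it suffices to check exogeneity given the latter $\sigma$-field.

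The null process is i.i.d. with law $\Pi_0$, under which $X$, $D$ and $Y$ are independent and uniform on $[0,1)$, $\{0,1\}$ and $\{-1,1\}$. It has $\theta_0=0$ and $\Gamma_0=\Gamma^*$, and it belongs to $\mathcal P_T$.

**Step 1: a confounded regime that resembles the null.** Fix $w\in(0,1]$ and $\delta_e,\delta_\mu\in[0,\kappa]$. Divide $[0,1)$ into $N\ge T^2/\varepsilon$ equal intervals, each viewed as a circle. Independently in each, choose a uniformly rotated arc of relative length $w$ and a fair sign. Let $\sigma(x)$ equal that sign on the arc and zero elsewhere, including at $x_\pm$. The set $S=\{\sigma\ne0\}$ has length exactly $w$, and $\Pr(\sigma(x)=\pm1)=w/2$ for $x\in[0,1)$.

Let $\lambda$ be one of the functions

$$\lambda_1=-\delta_e\delta_\mu w,\qquad\lambda_2(x)=-\delta_e\delta_\mu\sigma(x)^2.$$

Under the law $\Pi_\sigma$, let $X$ be uniform on $[0,1)$, let $Y\in\{-1,1\}$, and set

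$$\Pr(D=d\mid X=x)=\frac{1+s_d\delta_e\sigma(x)}2,\qquad\mathbb E[Y\mid D=d,X=x]=M(d,x):=\delta_\mu\sigma(x)+s_d\lambda(x).$$

For either choice of $\lambda$ and every $\sigma$,

$$\int_0^1\big(M(1,x)-M(0,x)\big)\,dx=-2\delta_e\delta_\mu w=:\vartheta.\tag{A5}$$

The conditional probability of $(d,y)$ given $x$ is $(1+s_d\delta_e\sigma)(1+yM)/4$. Its average over $\sigma$ is $1/4$, because $\mathbb E\sigma=\mathbb E[\sigma\lambda]=0$ and

$$\mathbb E[(1+s_d\delta_e\sigma)M]=s_d(\delta_e\delta_\mu w+\mathbb E\lambda)=0.$$

Values of $\sigma$ in different intervals are independent. The averaged law of $T$ independent draws from $\Pi_\sigma$ therefore agrees with the null unless two covariates fall in the same interval. Hence

$$d_{TV}\big(\mathbb E_\sigma\Pi_\sigma^{\otimes T},\,\Pi_0^{\otimes T}\big)\le T^2/N\le\varepsilon.\tag{A6}$$

**Step 2: a rare regime.** In Steps 2–4, take $w=\varepsilon p_T/4$. Let $(H_t)$ be a $\{0,1\}$-valued redraw chain with parameters $(\ell_T,p)$, where $p\le2w$. Given $H$, draw the $Z_t$ independently, from $\Pi_\sigma$ if $H_t=0$ and from a law $\Pi'_\sigma$ if $H_t=1$.

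For each fixed $\sigma$, (A1), (F3) and the inequality $e^{-x}\le x^{-\phi}$ give

$$\beta(k)\le p_T(\ell_T/k)^\phi=k^{-\phi}.$$

The probability that the rare regime occurs in the sample is at most $p(1+T/\ell_T)\le\varepsilon$. By (A6), the law of the sample, averaged over $\sigma$, is within $2\varepsilon$ of the null. This holds for any choice of $\Pi'_\sigma$.

**Step 3: the stationary nuisance functions.** We specify the law of $(X,D)$ and the conditional outcome mean $M'$ under $\Pi'_\sigma$ in three ways. In each, $p$ is chosen so that the two regimes contribute the same covariate density on $S$. Consequently $\Pr(X_t\in S)\le2w\le p_T$.

*Case A: condition (D) is not imposed.* Take

$$\lambda=\lambda_1,\qquad p=\frac w{1+w},\qquad\delta_e=\kappa,\qquad\delta_\mu=\kappa\min\{1,r_\mu p_T^{-1/q}\}.$$

In the rare regime, let $X$ be uniform on $S$, let the propensity be $(1-\delta_e\sigma)/2$, and let $M'=M$. The two propensities average to $e_0=1/2$. The outcome regression is $\mu_0=M$ in both regimes, so (Y) holds. Moreover,

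$$\|\mu_0(d,X_t)-\mu^*(d,X_t)\|_q\le\delta_\mu(p_T^{1/q}+\kappa w)\le r_\mu.$$

The effect is the constant $\vartheta$, and the oracle score has mean $\vartheta$ in each regime.

*Case B: condition (Y) is not imposed.* Take

$$\lambda=\lambda_2,\qquad p=\frac{2w}{1+2w},\qquad\delta_\mu=\kappa,\qquad\delta_e=\kappa\min\{1,r_ep_T^{-1/q}\}.$$

Give both regimes the propensity $e_0=(1+\delta_e\sigma)/2$. Then (D) holds and $\|e_0(X_t)-1/2\|_q\le r_e$. In the rare regime, let $X$ be uniform on $S$ with probability $1/2$, and equal to $x_\pm$ with probability $(1\pm u)/4$. Set $M'=-M$ on $S$ and $M'=\mu^*$ at $x_\pm$. Since $M$ vanishes on $[0,1)\setminus S$, we obtain $\mu_0=\mu^*$ exactly.

The propensity is correct in each regime, so the mean score in a regime is its average difference of outcome means. This equals $\vartheta$ in the common regime and $\delta_e\delta_\mu+u\kappa$ in the rare one. Choose $u=(\vartheta-\delta_e\delta_\mu)/\kappa$, for which $|u|\le3\kappa$. Both means are then $\vartheta$.

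*Case C: condition (Y) is not imposed and the effect is constant.* Take $\lambda=\lambda_1$ and $p=w/(1+w)$. Take $\delta_\mu$ and $\delta_e$ from Case B, reducing $\delta_e$ just enough, if necessary, to have $|\lambda_1|\le r_\mu$. Give both regimes the propensity $(1+\delta_e\sigma)/2$. In the rare regime, let $X$ be uniform on $S$ and let $M'=-\delta_\mu\sigma+s_d\lambda_1$. Then (D) holds, $\mu_0=s_d\lambda_1$ and $\Gamma^*\in\Xi_T$. The mean score is $2\lambda_1=\vartheta$ in each regime.

**Step 4: making the oracle scores i.i.d.** Step 3 determines $\Gamma_0$, but leaves the conditional distribution of $Y$ in the rare regime free apart from its mean.

Let $F$ be the law of $g(Z;\Gamma_0)$ under $\Pi_\sigma$. In all cases $|\mu_0|,|M'|\le2\kappa$ and $|e_0-1/2|\le\kappa/2$. Since $|Y|=1$ under $\Pi_\sigma$, the law $F$ is supported on $\{1.9\le|v|\le2.2\}$. Its mean is $\vartheta$, with $|\vartheta|\le2\kappa^2$. Its variance $V$ is therefore at least $3$, and $|v-\vartheta|\le3$ on its support.

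Put $\bar g(d,x)=g(M'(d,x),x,d;\Gamma_0)$. Then $|\bar g-\vartheta|\le1$, and by Step 3 its mean in the rare regime is $\vartheta$. Given $(X,D)$ in that regime, draw $G$ from the law with density

$$v\mapsto1+\frac{(\bar g(D,X)-\vartheta)(v-\vartheta)}V$$

with respect to $F$. This density is nonnegative, integrates to one and gives $G$ conditional mean $\bar g(D,X)$. Its average over $(X,D)$ is identically one, so $G$ has law $F$. Define

$$Y=\mu_0(D,X)+s_D\,\pi_0(D,X)\big(G-\mu_0(1,X)+\mu_0(0,X)\big).$$

Then $|Y|\le2$, $\mathbb E[Y\mid D,X]=M'(D,X)$ and $g(Z;\Gamma_0)=G$.

The score now has law $F$ in both regimes. Given $H$, and hence unconditionally, $(G_t)$ is i.i.d. with mean $\theta_0=\vartheta$ and variance $V\ge3$. Every process in Cases A–C belongs to $\mathcal P_T$ in the indicated model. By (A5),

$$|\vartheta|\ge c\times\begin{cases}\min\{r_\mu p_T^{1-1/q},\,p_T\}&\text{in Case A},\\ \min\{r_ep_T^{1-1/q},\,p_T\}&\text{in Case B},\\ \min\{r_\mu,\,r_ep_T^{1-1/q},\,p_T\}&\text{in Case C}.\end{cases}$$

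**Step 5: the terms known from independent data.** Take the i.i.d. process with law $\Pi_\sigma$, where $w=1$, $\lambda=\lambda_1$, $\delta_e=\kappa r_e$ and $\delta_\mu=\kappa r_\mu$. It belongs to $\mathcal P_T$ in all four models, has constant effect $-2\kappa^2r_\mu r_e$, and satisfies (A6).

For the term $T^{-1/2}$, take i.i.d. data with nuisance functions $\Gamma^*$, $Y\in\{-1,1\}$ and $\Pr(X=x_\pm)=(1\pm u)/2$. Then $\theta_0=2\kappa u$. The samples for $u=0$ and $u=\varepsilon/\sqrt T$ have $\chi^2$-divergence $(1+\varepsilon^2/T)^T-1$, so their total variation distance is at most $\varepsilon$.

**Step 6: conclusion.** Each construction gives a process with IRF zero and a mixture of processes with a common IRF $\vartheta$, at total variation distance at most $2\varepsilon$. The events $\{|\check\theta|<|\vartheta|/2\}$ and $\{|\check\theta-\vartheta|<|\vartheta|/2\}$ are disjoint. Hence some process has error at least $|\vartheta|/2$ with probability at least $1/2-\varepsilon$. The largest available $|\vartheta|$ is at least $c(T^{-1/2}+R_T)$, which proves part 1.

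All constructions except the last use the null $\Pi_0$, and one of them has $|\vartheta|\ge cR_T$. Under that null, an interval with the stated coverage contains both $0$ and $\vartheta$ with probability at least $1-2a-2\varepsilon$. This proves part 2. Part 3 follows by using only Cases A and C and the first construction in Step 5. ∎

### Proof of Theorem 3

Write $m=m_T$ and $\tilde V=Q_m(G-\tilde\theta)$. The seminorm property gives

$$|\hat V^{1/2}-\tilde V^{1/2}|\le Q_m(\xi)^{1/2}+\sqrt m\,|\hat\theta-\tilde\theta|.$$

The first term is $o_p(1)$ by (A4), together with (A3) when $\phi<1$. If $\phi>1$, so is the second, by Theorem 1.2. If $\phi<1$, Theorem 1.1 bounds the second by

$$o_p(1)+O_p\big(r_T(m\ell_T^\gamma/T)^{1/2}\big).$$

We have $m\ell_T^\gamma/T\le\min\{m,\ell_T\}^\gamma$. This is immediate for $m\ge\ell_T$, and for $m<\ell_T$ it follows from $m/T\le m/\ell_T\le(m/\ell_T)^\gamma$. Thus (1) yields $\hat V^{1/2}-\tilde V^{1/2}=o_p(1)$, and it remains to find the limit of $\tilde V$.

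*Part 1.* Consistency with known nuisance functions is classical (see de Jong and Davidson, 2000). We give a short argument for the present assumptions. Since $m(\tilde\theta-\theta_0)^2=o_p(1)$, we may center at $\theta_0$. In (A2), at most $2Km$ nonempty windows are incomplete. By (F4), their total contribution has expectation $O(m/T)$.

Each complete window contributes $U_{j,m}/T$, where

$$U_{j,m}=\frac1m\Big(\sum_{j<t\le j+m}(G_t-\theta_0)\Big)^2.$$

By (F4), $U_{0,m}\overset d\to V_0\chi_1^2$ and $\mathbb EU_{0,m}\to V_0$. These nonnegative variables are therefore uniformly integrable. After truncation at level $A$, their covariance at lag $k>m$ is at most $CA^2\alpha_G(k-m)$. The truncated average thus has variance at most $CA^2(m+C_0)/T\to0$. Letting $A\to\infty$ proves $\tilde V\overset p\to V_0$.

*Part 2.* Here Theorem 1.2 applies, because $m\ge\ell_T$ for large $T$. By (F4), the normalized partial sums of $G_t-\tilde\theta$ converge to $\sqrt{V_0}$ times the bridge, jointly with $\sqrt T(\tilde\theta-\theta_0)\overset d\to\sqrt{V_0}\,W(1)$. Formula (A2) is a Riemann sum for the functional defining $\Lambda_{b,K}$. The extended continuous mapping theorem gives the claim.

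*The extension under (D) and (Y).* Lemma 1 is not used in this case, and mixing of $Z$ enters only through $\beta(k_T)\to0$. The bounds on $\|P_{1t}\|_2$ and $\mathbb E|P_{3t}|$ do not require bounded outcomes. Further, $\|P_{2t}\|_2\le Cr_e$ under bounded conditional variance, and $\|P_{2t}\|_2\le C\|\omega\|_4\le Cr_e^{1/2}$ under a fourth moment. Hence $Q_m(\xi)$ and $Q_\infty(\xi)$ are $o_p(1)$. The remaining steps use only (F4) and summability of $\alpha_G$. ∎

### Proof of Theorem 4

**The processes.** For $j\ge1$, let $H^j$ be independent redraw chains with parameters $(2^j,a_j)$, where $a_j=c_02^{-j\phi}$ and the values $\pm1$ are equally likely. Let $(H_t^0)$ and $(\zeta_t)$ be further independent sequences of i.i.d. fair signs. Define

$$X_t=\max\{j\ge0:H_t^j\ne0\},\qquad S_t=H_t^{X_t}.$$

The maximum is finite almost surely because $\sum a_j<\infty$. The two processes are

$$\text{(I)}\quad2D_t-1=S_t,\ \ Y_{t+h}=\zeta_tS_t;\qquad\qquad\text{(II)}\quad2D_t-1=\zeta_tS_t,\ \ Y_{t+h}=S_t.$$

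Given $X_t$, the signs $S_t$ and $\zeta_tS_t$ are independent and fair. Both processes therefore have $e_0=1/2$, $\mu_0=0$, $G_t=2\zeta_t$ and $V_0=4$. The fresh sign $\zeta_t$ ensures (Y) for the first and (D) for the second. By (A1) and (F3),

$$\beta(k)\le2c_0\sum_{j\ge1}2^{-j\phi}e^{-k/2^j}\le k^{-\phi}$$

if $c_0$ is small enough. Thus Assumption 1 holds.

**The fits.** Let $n_T=\ell_T$ in part 1 and $n_T=\min\{m_T,\ell_T\}$ in part 2. Work along a subsequence on which $r_T^2n_T^\gamma$ is bounded away from zero, and use $\Gamma_0$ at all other sample sizes. Choose $j$ with $L=2^j\le n_T<2L$, and set

$$\delta=c_1(a_jL)^{-1/2}.$$

Then $\delta\to0$, since $\phi<1$ and $L\to\infty$. For a small fixed $c_1>0$,

$$\|\delta\,\mathbb 1\{X_t=j\}\|_q\le\delta a_j^{1/q}\le Cc_1L^{-\gamma/2}\le r_T.$$

For process (I), take $\hat\mu(1,x)=-\delta\,\mathbb 1\{x=j\}$. For process (II), take $\hat e(x)=1/2-(\delta/4)\mathbb 1\{x=j\}$. Leave the other functions at their true values. These fits lie in $\Xi_T$ for large $T$. With $x_t=S_t\mathbb 1\{X_t=j\}$, the score errors are

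$$\text{(I)}\quad\xi_t=\delta x_t,\qquad\qquad\text{(II)}\quad\xi_t=\frac{\delta x_t+\tfrac12\delta^2\zeta_t\mathbb 1\{X_t=j\}}{1-\delta^2/4}.$$

**Reduction to one chain.** Let $\mathcal Q(v)$ denote either $T^{-1}(\sum_{t\le T}v_t)^2$ or $Q_{m_T}(v)$. Each has the form $v^\top Av/T$, where $A$ is positive semidefinite with entries in $[0,1]$. Put $y_t=\delta H_t^j$. Since $\mathbb E[H_t^jH_u^j]=a_j(1-1/L)^{|t-u|}$,

$$\mathbb E\mathcal Q(y)\le2\delta^2a_jL=2c_1^2.$$

The difference $H_t^j-x_t$ is $H_t^j$ times the indicator that some higher chain is nonzero. Those chains are independent of $H^j$, so

$$\mathbb E\mathcal Q(y-\delta x)\le2c_1^2\sum_{i>j}a_i\to0.$$

The sequence $\delta^2\zeta_t\mathbb 1\{X_t=j\}$ is uncorrelated, so its quadratic form has expectation at most $\delta^4$. For both processes and both forms, we conclude that

$$\mathcal Q(y)=O_p(1),\qquad\mathcal Q(\xi-y)=o_p(1).\tag{A7}$$

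**A lower bound for $\mathcal Q(y)$.** Use the first form in part 1 and the second in part 2. Place $\lfloor T/(2KL)\rfloor$ disjoint windows of length $2L$ in the first fold. Call a window *good* if $H^j$ is redrawn in its first half, the last such redraw is nonzero, and no redraw occurs in its second half. These events are independent. Each has probability at least

$$(1-e^{-1})\,a_j\,(1-1/L)^L\ge a_j/8.$$

Because $L\le\ell_T$, we have $Ta_j/L\ge c_0$. The Paley–Zygmund inequality shows that, with probability bounded away from zero, there are at least $cTa_j/L$ good windows.

Condition on the redraw times and on $|H^j|$. Then $y=\sum_i\epsilon_iu_i$, where the $\epsilon_i$ are independent fair signs and $u_i$ is $\delta$ times the indicator of a nonzero spell between redraws. Different good windows give different spells, each containing $L$ consecutive dates in the first fold. On those dates $A_{tu}\ge1-|t-u|/L$, so each such spell has $\mathcal Q(u_i)\ge\delta^2L^2/(2T)$. On the event above,

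$$\tau:=\sum_i\mathcal Q(u_i)\ge c\,\delta^2a_jL=c\,c_1^2.$$

Conditionally, $\mathcal Q(y)$ has mean $\tau$ and second moment at most $3\tau^2$. A second application of Paley–Zygmund gives $\mathcal Q(y)\ge\tau/2$ with conditional probability at least $1/12$. Hence, for some $c>0$ and all large $T$ in the subsequence,

$$\Pr(\mathcal Q(y)\ge c)\ge c.\tag{A8}$$

**Conclusion.** In part 1, $T(\hat\theta-\tilde\theta)^2=\mathcal Q(\xi)$, so (A7) and (A8) prove the claim.

In part 2, (A7) for the first form gives $\hat\theta=O_p(T^{-1/2})$. Centering is therefore negligible, and $\hat V=Q_{m_T}(2\zeta+y)+o_p(1)$. The matrix $A$ has row sums, and hence operator norm, at most $m_T$. Given $y$, the cross term $\zeta^\top Ay/T$ has mean zero and variance at most $(m_T/T)Q_{m_T}(y)=o_p(1)$. The proof of Theorem 3.1 gives $Q_{m_T}(2\zeta)\overset p\to4$. Consequently,

$$\hat V=V_0+Q_{m_T}(y)+o_p(1),$$

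and (A8) shows that $\hat V$ is inconsistent. ∎
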